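# The Classical Stein Discrepancy Misses Only the Weights of a Well-Conditioned Gaussian Mixture, with Consequences for Scarce-Target Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies can miss the weights of a multimodal target, so the usual bounds relating them to Wasserstein distance deteriorate exponentially as the modes separate. We show that, for Gaussian mixtures with covariances between $\kappa^{-1}I$ and $I$, nothing else is missed. If the Stein discrepancy over smooth bounded test fields is at most $\varepsilon$, then the source agrees with an explicit reweighting of the target on smooth bounded functions, up to $\varepsilon\,\mathrm{poly}(\kappa,k,\log(1/\varepsilon))$. Here $k$ is the number of dimensions in which the components differ. The bound is uniform in the means and weights, and it allows continuous mixtures and discrete sources. For the classical Stein discrepancy, neither the logarithm nor the dependence on $\kappa$ can be removed. We deduce a target error bound for unsupervised domain adaptation that permits label shift when the source covers the fitted components. We also prove a separation in target sample size. For a known source and sufficiently separated unit-variance mixtures with a bounded number of components, a kernel Stein discrepancy resolves a misplaced class of mass $\alpha$ by a factor of two from $O(1/\alpha)$ target samples. Every integral probability metric needs $\Omega(1/\alpha^2)$.

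## 1 Introduction

In unsupervised domain adaptation (UDA), a predictor is trained on a labeled source domain while the source features are aligned with those of an unlabeled target. Von Seeger, Zou and Lerman [1] study the case where target data are scarce. They fit a Gaussian, a Gaussian mixture model (GMM) or a variational autoencoder (VAE) to the target features, and minimize a Stein discrepancy from the source to the fitted model. With few target samples, this often outperforms alignment by maximum mean discrepancy (MMD).

Their method raises two questions. The first is what a small Stein discrepancy guarantees. Features that are good for classification form distant clusters, and for such targets a source with entirely wrong cluster weights can have an exponentially small discrepancy [2]. Every bound on the distance to the target itself then becomes vacuous. The second question, posed explicitly in [1], is why Stein discrepancy should need fewer target samples than MMD when both are estimated at the same asymptotic rate.

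Theorem 1 answers the first question for Gaussian mixtures with well-conditioned covariances and smooth bounded test fields. A source with small discrepancy is close to a mixture of the same components with new weights, and one EM step gives those weights. The bound is linear up to logarithms and does not depend on the locations or weights of the components. For $K$ components with identity covariance, the constant is polynomial in $K$ and independent of the ambient dimension. Theorem 2 converts this into a bound on the target error.

Theorem 3 answers the second question in a model with well-separated unit-variance clusters and a known source. An integral probability metric (IPM) cannot tell misplaced mass from sampling noise in the class proportions. Stein discrepancy ignores that noise and charges misplaced mass in proportion to its distance from the target. With enough separation, this gives a quadratic saving in target samples, even if the IPM uses the same fitted model.

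### 1.1 Related work

**Domain adaptation.** The standard generalization bounds combine the source error, a distance between domains and a joint error [3]. Exact alignment can be harmful when class proportions differ [4], which has motivated relaxed alignment [5] and explicit reweighting [6]. Our results show that a Stein loss reweights implicitly. The bound in [1, Theorem 1] has no term for the weights, and Section 3 shows that one is needed.

**Stein discrepancy.** Gorham and Mackey [7] introduced the classical Stein discrepancy. The kernel version (KSD) is due to [8, 9, 10], and [11] is a recent survey. The closest result to Theorem 1 is that of Gorham, Duncan, Vollmer and Mackey [12]. They prove a near-linear Wasserstein bound for a class of targets that includes Gaussian mixtures with a common covariance. Its constants depend on the coupling time of a diffusion, and they necessarily grow exponentially with the separation. Insensitivity to weights is examined in [2], and failures near saddle points in [13]. Recent minimax results [14, 15] concern estimating KSD when the score is known.

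For the Fisher divergence, it is an established idea that a small value means equilibrium within each mode; see [16, 17] and the reweighted inequalities of Niles-Weed [18]. We borrow that viewpoint. Those results use the score of the source, which a sample does not have. They also do not transfer to a discrepancy with a fixed smoothness bound, because the natural test fields become arbitrarily steep between distant components. Removing this obstruction is the main work of this paper.

We use the Gaussian Stein solution of Barbour and Götze [19, 20] and Moreau's proximal map [21]. In sampling, that map is applied to $-\log q$ [22]. Here it is applied to $+\log q$.

### 1.2 Outline

Section 2.1 fixes notation and Section 2.2 constructs two test fields. Sections 2.3–2.5 prove the three theorems. Section 3 gives examples that limit possible improvements, and Section 4 concludes.

## 2 Method

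### 2.1 Preliminaries

We write $\nu(h)=\int h\,d\nu$, and $Z$ denotes a standard Gaussian vector. Fix an integer $r\ge1$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $r$. For a scalar or vector function $F$ of class $C^r$, put
$$\|D^jF\|=\sup_{x,\,|v|=1}|\partial_v^jF(x)|,\qquad \|F\|_r=\max_{0\le j\le r}\|D^jF\|.$$
The Stein operator of a density $q$ on $\mathbb R^d$, and the associated discrepancy, are
$$\mathcal A_qf=f\cdot\nabla\log q+\nabla\cdot f=\frac{\nabla\cdot(qf)}q,\qquad \mathrm S_r(p,q)=\sup_{\|f\|_r\le1}p(\mathcal A_qf).$$
This is the adversarial loss of [1] with a smoothness constraint on the adversary. The classical Stein discrepancy of [7], in the Euclidean norm, is at least $\mathrm S_2$. KSD is the same supremum over the unit ball of a reproducing kernel Hilbert space (RKHS). Unlike [1], we do not square it.

For measures of equal mass, let $\mathrm d_r(\nu,\nu')$ be the supremum of $\nu(h)-\nu'(h)$ over all $h$ with $\|D^jh\|\le1$ for $1\le j\le r$. Thus $\mathrm d_1$ is the 1-Wasserstein distance.

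**Definition 1 (Target models).** Let $1\le k\le d$ and $\kappa\ge1$. The class $\mathcal Q(k,\kappa)$ consists of the mixtures
$$q=\int q_\theta\,\pi(d\theta),\qquad q_\theta=\mathcal N(\mu_\theta,\Sigma_\theta),\qquad \kappa^{-1}I\preceq\Sigma_\theta\preceq I,$$
for which there is an orthogonal splitting $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$ making each $q_\theta$ a product whose second factor does not depend on $\theta$. The probability measure $\pi$ is arbitrary.

The splitting condition is empty for $k=d$. After rescaling, the class therefore contains every nondegenerate Gaussian and GMM, and every VAE with Gaussian decoder noise of fixed nonsingular covariance. For $K\ge2$ components with identity covariance, one can take $\kappa=1$ and $k=\min(d,K-1)$.

Let $\gamma_\theta=q_\theta/q$, and let $\mathbb E_x$ denote the average over $\theta$ under the posterior $\gamma_\theta(x)\pi(d\theta)$. For a finite measure $\nu$, define the reweighted mixture
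$$\mathsf R\nu=\int \nu(\gamma_\theta)\,q_\theta\,\pi(d\theta).$$
For a GMM, $\mathsf Rp$ results from one EM update of the weights on data $p$. For a VAE, it results from encoding $p$ with the exact posterior and then decoding.

Each derivative of $q_\theta$ is bounded uniformly in $x$ and $\theta$, so we may differentiate under the integral. Moreover $q(x)\,\mathbb E_xe^{|x-\mu_\theta|^2/2}$ is bounded, and $q(x)e^{\kappa|x|^2}$ is bounded below. Hence $\mathbb E_x|x-\mu_\theta|$ grows at most linearly, and the integrals below converge whenever $p$ has a finite first moment. The scores $s=\nabla\log q$ and $s_\theta=\nabla\log q_\theta$ satisfy
$$s=\mathbb E_xs_\theta,\qquad Ds=\mathrm{Cov}_x(s_\theta)-\mathbb E_x\Sigma_\theta^{-1}\succeq-\kappa I.$$
In particular,
$$(s(x)-s(y))\cdot(x-y)\ge-\kappa|x-y|^2. \tag{1}$$
There is no uniform upper bound on $Ds$ over the class.

Finally, let $U^\rho$ be the closed $\rho$-neighborhood of a closed set $U\subset\mathbb R^k$. There is a smooth cutoff $\psi$ with
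$$\mathbf 1_U\le\psi\le\mathbf 1_{U^\rho},\qquad \|D^j\psi\|\le C(\sqrt k/\rho)^j\quad(j\le r). \tag{2}$$
To construct it, take the $k$-fold product of a fixed smooth, compactly supported density with finite Fisher information. Rescale it to a density $\varphi$ on the centered cube of half-side $\rho/(2r\sqrt k)$. Its Fisher information matrix is at most $Ck\rho^{-2}I$, so $\|\partial_v\varphi\|_{L^1}\le C\sqrt k/\rho$ for unit $v$. Now convolve $\mathbf 1_{U^{\rho/2}}$ with $r$ copies of $\varphi$.

### 2.2 Methodology

The first test field solves the Stein equation for each component and averages the solutions over the posterior.

**Lemma 1.** *Let $(h_\theta)$ be a measurable family of $C^r$ functions whose derivatives of orders $1,\dots,r$ are uniformly bounded. There are fields $f_\theta$ with $|f_\theta|\le\|Dh_\theta\|$ and $\|D^jf_\theta\|\le\|D^jh_\theta\|$ for $1\le j\le r$, such that $F(x)=\mathbb E_xf_\theta(x)$ satisfies*
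$$\mathcal A_qF(x)=\mathbb E_x\big[h_\theta(x)-q_\theta(h_\theta)\big].$$

*Proof.* Fix $\theta$. Put $X_t=\mu_\theta+e^{-t}(x-\mu_\theta)+\sqrt{1-e^{-2t}}\,\Sigma_\theta^{1/2}Z$ and $P_th(x)=\mathbb Eh(X_t)$. Define
$$f_\theta=-\int_0^\infty\Sigma_\theta\nabla P_th_\theta\,dt.$$
The bound on $|f_\theta|$ follows from $\nabla P_th=e^{-t}P_t\nabla h$. For $j\ge1$, Gaussian integration by parts gives
$$\partial_v^j\,\Sigma_\theta\nabla P_th=\frac{e^{-(j+1)t}}{\sqrt{1-e^{-2t}}}\,\Sigma_\theta^{1/2}\,\mathbb E[Z\,\partial_v^jh(X_t)].$$
The scalar factor has integral at most one, which proves the other bounds. Since $\partial_tP_th=\mathcal A_{q_\theta}(\Sigma_\theta\nabla P_th)$, we have $\mathcal A_{q_\theta}f_\theta=h_\theta-q_\theta(h_\theta)$. Finally, $q\,\mathcal A_qF=\int\nabla\cdot(q_\theta f_\theta)\,d\pi$. ∎

This identity does not yet give a uniform bound. Between two unit-variance components at distance $\Delta$, the $j$th derivative of $F$ can have order $\Delta^j$. We will cut $F$ off near points of large score, so we must show that the source has little mass there. The next two lemmas use only (1). In both, $q$ is any smooth positive density on $\mathbb R^k$ whose score satisfies (1) with $\kappa\ge1$.

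**Lemma 2.** *Let $\rho>0$ and $|x-z|\le\rho$. With probability at least $10^{-3}$, every $y$ within distance $\rho$ of $x+\rho Z$ satisfies*
$$|s(y)|\ge\frac{|s(z)|}{102\sqrt k}-102\,\kappa\rho\sqrt k.$$

*Proof.* We may assume $s(z)\neq0$. Let $u=s(z)/|s(z)|$. The event $\{u\cdot Z\ge3,\ |Z|\le100\sqrt k\}$ has probability at least $0.0013-0.0001$. On it, $u\cdot(y-z)\ge\rho$ and $|y-z|\le102\rho\sqrt k$. By (1),
$$|s(y)|\,|y-z|\ge s(y)\cdot(y-z)\ge\rho|s(z)|-\kappa|y-z|^2.$$
Divide by $|y-z|$. ∎

The second test field detects points close to a large score. Its derivative bounds do not depend on how large that score is.

**Lemma 3.** *Let $\sigma>0$ satisfy $\sigma^2\kappa k\le1/100$, and let $B_0=\{|s|\ge200\sqrt k/\sigma\}^\sigma$. There is a smooth field $f_0$ with $|f_0|\le1$ and $\|D^jf_0\|\le C\sigma^{1-j}$ for $1\le j\le r$, such that for all $x,b\in\mathbb R^k$,*
$$\mathcal A_qf_0(x)+b\cdot f_0(x)\ \ge\ 10^{-4}\,\mathbf 1_{B_0}(x)-8\sigma^2\big(\kappa k+|b|^2\big). \tag{3}$$

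*Proof.* Let $\lambda=4\sigma^2$. The map $y\mapsto y+\lambda s(y)$ is the gradient of a smooth, strongly convex function, so it has a smooth inverse $y(x)$. Put
$$g(x)=x-y(x)=\lambda s(y(x)).$$
The matrix $Dg=I-(I+\lambda Ds)^{-1}$ is symmetric, with spectrum in $[-2\lambda\kappa,1]$. Define
$$G=g(x+\sigma Z),\qquad \bar g(x)=\mathbb EG,\qquad V(x)=\mathbb E|G|^2.$$
Then $D\bar g$ has the same spectral bounds, and $|\bar g|^2\le V$. Differentiating the Gaussian density gives $\|D^j\bar g\|\le C\sigma^{1-j}$ for $1\le j\le r$.

Let $Y=y(x+\sigma Z)$, so that $x-Y=G-\sigma Z$ and $s(Y)=G/\lambda$. By (1),
$$s(x)\cdot(G-\sigma Z)\ge\lambda^{-1}G\cdot(G-\sigma Z)-\kappa|G-\sigma Z|^2.$$
Take expectations. The term $s(x)\cdot Z$ vanishes, however large $s(x)$ is. Also $\mathbb E[\sigma Z\cdot G]=\sigma^2\nabla\cdot\bar g$. Therefore
$$\mathcal A_q\bar g\ge\Big(\frac1{4\sigma^2}-2\kappa\Big)V+\frac34\nabla\cdot\bar g-2\sigma^2\kappa k\ge\Big(\frac1{4\sigma^2}-2\kappa\Big)V-8\sigma^2\kappa k.$$

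Set $a=(1+|\bar g|^2)^{-1/2}$ and $f_0=a\bar g$. The derivatives of $w\mapsto w/\sqrt{1+|w|^2}$ have dimension-free bounds, so the chain rule gives the stated bounds on $f_0$. Next,
$$\nabla a\cdot\bar g=-a^3\,\bar g^\top(D\bar g)\bar g\ge-aV,\qquad b\cdot\bar g\ge-\frac{V}{10\sigma^2}-\frac52\sigma^2|b|^2.$$
Since $(2\kappa+1)\sigma^2\le0.03$ and $(1+V)^{-1/2}\le a\le1$, we obtain
$$\mathcal A_qf_0+b\cdot f_0\ge\frac{0.12\,V}{\sigma^2\sqrt{1+V}}-8\sigma^2(\kappa k+|b|^2).$$

It remains to show that $V\ge10^{-3}\sigma^2$ on $B_0$. For $x\in B_0$, apply Lemma 2 with $\rho=\sigma$. If $|G|\le\sigma$ at some point of its event, then $|s(Y)|\ge(200/102-1.02)/\sigma>0.9/\sigma$. This contradicts $|s(Y)|=|G|/\lambda\le1/(4\sigma)$. Hence $|G|>\sigma$ with probability at least $10^{-3}$. ∎

### 2.3 Bounds on distance to a reweighted target

**Theorem 1.** *Let $q\in\mathcal Q(k,\kappa)$, and let $p$ be any probability measure with a finite first moment. Suppose that $\mathrm S_r(p,q)\le\varepsilon$, where $0<\varepsilon\le1/e$. For a suitable constant $C_r$ depending only on $r$, put*
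$$N=\kappa\big(k+\log(1/\varepsilon)\big),\qquad \eta=C_r\,N^{4r+1}\varepsilon.$$
*There is a function $\chi:\mathbb R^d\to[0,1]$, depending only on the mixture, $r$ and $\varepsilon$, such that*
$$p(1-\chi)\le\eta,\qquad \mathrm d_r\big(\chi p,\ \mathsf R(\chi p)\big)\le\eta. \tag{4}$$
*Consequently, for every $h$ with $\|h\|_r<\infty$,*
$$|p(h)-\mathsf Rp(h)|\le3\eta\,\|h\|_r. \tag{5}$$

The proof combines the two fields. Cutting off the first at scale $\sigma$ costs $\sigma^{-1}$ times the mass near large scores. Lemma 3 bounds that mass with an error of order $\sigma^2$. Balancing these terms would give only a fractional power of $\varepsilon$. We instead multiply the second field by a weight whose integral the first field controls. The error then becomes a small multiple of the quantity being estimated, and can be absorbed.

*Proof.* Set
$$\delta=c_*N^{-4},\qquad \sigma=\delta\sqrt N,\qquad \tau=N^{-1/2},$$
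where $c_*\le1/100$ will be chosen at the end. Until then, no constant depends on $c_*$. Note that $N\ge2$, $\delta\le\sigma\le\tau$ and $\sigma^2\kappa k\le1/100$.

The posterior depends only on the first $k$ coordinates. In this proof, $s$ and $s_\theta$ are the scores in those coordinates. Auxiliary sets, functions and fields are built on $\mathbb R^k$ and extended to $\mathbb R^d$ by projection, with zero remaining components for fields. This extension commutes with $\mathcal A_q$.

*Step 1: the estimate away from large scores.* Let $T=\{|s|\ge200/\delta\}$ and $B=T^\sigma$. Then $B\subset B_0$. By (2), there is a smooth $\chi$ with values in $[0,1]$ that vanishes on $T^{\sigma/2}$, equals one outside $B$, and satisfies $\|D^j\chi\|\le C\delta^{-j}$.

Fix $x$ in the support of $\chi$ and a unit vector $v\in\mathbb R^k$. The open ball of radius $\delta/2$ about $x$ misses $T$, so $q(x\pm\delta v/2)\le e^{100}q(x)$. On the other hand,
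$$q_\theta(x+w)\ge q_\theta(x)\exp\big(w\cdot s_\theta(x)-\kappa|w|^2/2\big).$$
Integrating over $\theta$ gives $\mathbb E_x\exp(\pm\delta\,v\cdot s_\theta/2)\le e^{101}$. Thus $\mathbb E_x|v\cdot s_\theta|^j\le C\delta^{-j}$ for $j\le r$. Since $|\partial_v^jq_\theta|\le Cq_\theta(|v\cdot s_\theta|+\sqrt\kappa)^j$, it follows that $\int|\partial_v^jq_\theta|\,d\pi\le C\delta^{-j}q$ at $x$. The quotient rule now gives
$$\int|\partial_v^j\gamma_\theta(x)|\,\pi(d\theta)\le C\delta^{-j}\qquad(j\le r). \tag{6}$$
This holds for all unit $v\in\mathbb R^d$, because $\gamma_\theta$ is constant in the other coordinates.

Call a family $(h_\theta)$ on $\mathbb R^d$ *admissible* if $\|D^jh_\theta\|\le\delta^{1-j}$ for $1\le j\le r$. For such a family, Lemma 1 and (6) give $|F|\le1$ and $\|\chi F\|_r\le C\delta^{-r}$. We have $\mathcal A_q(\chi F)=\chi\mathcal A_qF+\nabla\chi\cdot F$, and $\nabla\chi=0$ outside $B$. Hence
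$$\Big|\int\chi(x)\,\mathbb E_x\big[h_\theta(x)-q_\theta(h_\theta)\big]\,p(dx)\Big|\le C\zeta,\qquad \zeta:=\delta^{-r}\varepsilon+\delta^{-1}p(B). \tag{7}$$
It remains to bound $\zeta$.

*Step 2: a slowly varying weight.* Let $A=\{|s|\ge2\sqrt N+2\}$, and let $U$ be the set of points whose closed $\tau$-ball lies in $A$. Define
$$\omega(x)=\varepsilon+\mathbb P(x+\tau Z\in U).$$
Then $\omega\le2$ and $\|D^j\omega\|\le C\tau^{-j}$. For $x\in B$, apply Lemma 2 with $\rho=\tau$ and a point $z\in T$ within distance $\sigma$ of $x$. Its lower bound is at least $c_*^{-1}N^{7/2}-102\sqrt N\ge2\sqrt N+2$. Therefore
$$\omega\ge10^{-3}\quad\text{on }B. \tag{8}$$
Put $t_0=\sqrt{2\log(1/\varepsilon)}$. For unit $v$, we have $\partial_v\omega=\tau^{-1}\mathbb E[(v\cdot Z)\mathbf 1_U(x+\tau Z)]$ and $\mathbb E[|v\cdot Z|\,\mathbf 1_{|v\cdot Z|>t_0}]\le\varepsilon$. Splitting the expectation at $t_0$ gives
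$$|\nabla\log\omega|\le t_0/\tau\le\sqrt2\,N. \tag{9}$$

*Step 3: the integral of the weight.* We claim that
$$p(\omega)\le CN\zeta. \tag{10}$$
We use the tail bound $\mathbb P(|Z|>\sqrt k+t)\le e^{-t^2/2}$ and the inequality $\sqrt\kappa(\sqrt k+t_0)\le2\sqrt N$. By (2), choose $\psi$ with $\mathbf 1_U\le\psi\le\mathbf 1_A$ and $\|D^j\psi\|\le CN^j$.

In the first $k$ coordinates, the density of $\mathcal N(\mu_\theta,\Sigma_\theta+\tau^2I)$ relative to $q_\theta$ is at most $\exp(\tau^2|s_\theta|^2/2)$. Under this wider Gaussian, $s_\theta$ is a centered Gaussian vector with covariance at most $2\kappa I$. So $|s_\theta|^2\le8N$ except with probability $\varepsilon$. It follows that
$$q_\theta(\omega)\le2\varepsilon+e^4q_\theta(\psi).$$

Fix a smooth function $\Lambda$ with $(t-1)_+\le\Lambda(t)\le t_+$ and bounded derivatives of every positive order. Put $\ell_\theta=\Lambda(|s_\theta|-2\sqrt N)$. Then $\|D^j\ell_\theta\|\le C\kappa^j$ for $1\le j\le r$, and
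$$q_\theta(\ell_\theta)\le\sqrt\kappa\,\mathbb E(|Z|-\sqrt k-t_0)_+\le\sqrt\kappa\,\varepsilon.$$
Since $\mathbb E_x|s_\theta|\ge|s(x)|$, we also have $\mathbb E_x\ell_\theta\ge\mathbf 1_A\ge\psi$.

The family $h_\theta=\omega+e^4(\ell_\theta-\psi)$ therefore satisfies
$$\mathbb E_xh_\theta\ge\omega,\qquad q_\theta(h_\theta)\le CN\varepsilon,\qquad \|D^jh_\theta\|\le CN^j\le CN\delta^{1-j}\quad(1\le j\le r).$$
It becomes admissible after division by $CN$, so (7) gives $p(\chi\omega)\le CN\zeta$. Together with $p((1-\chi)\omega)\le2p(B)$, this proves (10).

*Step 4: absorption.* Apply (3) with $b=\nabla\log\omega(x)$. By (8) and (9),
$$\mathcal A_q(\omega f_0)=\omega\big(\mathcal A_qf_0+\nabla\log\omega\cdot f_0\big)\ge c\,\mathbf 1_B-C\sigma^2N^2\omega.$$
Also $\|\omega f_0\|_r\le C\tau^{-1}\sigma^{1-r}\le C\sqrt N\,\delta^{1-r}$. Integrating against $p$ and using (10) yields
$$p(B)\le C\sqrt N\,\delta^{1-r}\varepsilon+C\sigma^2N^3\zeta.$$
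Since $\sigma^2N^3/\delta=c_*$, we conclude that
$$\zeta\le C\sqrt N\,\delta^{-r}\varepsilon+Cc_*\zeta.$$
Choose $c_*$, depending only on $r$, so that $Cc_*\le1/2$. Then $\zeta\le CN^{4r+1}\varepsilon$.

The first bound in (4) follows from $p(1-\chi)\le p(B)\le\zeta$. The second is (7) with $h_\theta=h$ for every $\theta$. The measures $(1-\chi)p$ and $\mathsf R((1-\chi)p)$ each have mass at most $\eta$, which gives (5). ∎

The theorem extends to kernels of finite smoothness, provided that little source mass lies far from every component.

**Corollary 1.** *Let $r>d/2+1$, and define KSD using a Matérn kernel whose RKHS is the Sobolev space $H^r(\mathbb R^d)$. Let $q\in\mathcal Q(k,\kappa)$ have $K$ components, and let $p$ have a finite first moment. For $L\ge1$, put*
$$\beta=p\{x:\min_i|x-\mu_i|>L\},\qquad \varepsilon=C'\big(\sqrt{KL^d}\ \mathrm{KSD}(p,q)+\beta\big),$$
*where $C'$ is sufficiently large in terms of $r$, $d$ and the kernel. If $0<\varepsilon\le1/e$, then (5) holds with $3\eta$ replaced by $3\eta+4\beta$.*

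*Proof.* Apply (2) in $\mathbb R^d$, with $\rho=1$, to the union of the $K$ balls of radius $L$. If $\|f\|_r\le1$, then $\psi f$ has RKHS norm $O(\sqrt{KL^d})$, and $p(|\nabla\psi|)=O(\beta)$. The identity $\psi\mathcal A_qf=\mathcal A_q(\psi f)-\nabla\psi\cdot f$ shows that $\tilde p=\psi p/p(\psi)$ has $\mathrm S_r(\tilde p,q)\le\varepsilon$. Apply Theorem 1 to $\tilde p$. Both $p-\tilde p$ and $\mathsf Rp-\mathsf R\tilde p$ have total variation norm at most $2\beta$. ∎

### 2.4 Bounds on target error

Let $\mathcal D_S$ and $\mathcal D_T$ be the source and target feature distributions, with labeling functions $h_S^*$ and $h_T^*$ taking values in $[0,1]$. Write $\mathrm{err}_S(h)=\mathcal D_S((h-h_S^*)^2)$, and define $\mathrm{err}_T$ likewise. Given a fitted model $q$ and $\rho\ge1$, put
$$u_\rho=\int\big(1-\rho\,\mathcal D_S(\gamma_\theta)\big)_+\,\pi(d\theta),\qquad H^2=\int\big(\sqrt{d\mathcal D_T}-\sqrt{dq}\big)^2.$$
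For a GMM with weights $w_i$, we have $u_\rho=\sum_i(w_i-\rho v_i)_+$, where $v_i$ is the average responsibility of component $i$ for the source. Thus $u_\rho$ is the fitted target mass that the source fails to cover.

**Theorem 2.** *Let $q\in\mathcal Q(k,\kappa)$. Suppose that $\mathcal D_S$ has a finite first moment and $\mathrm S_r(\mathcal D_S,q)\le\varepsilon$, with $\varepsilon$ and $\eta$ as in Theorem 1. Let $\mathcal H$ be a class of $[0,1]$-valued functions with $\|h\|_r\le M$, and put $\lambda^*=\inf_{\mathcal H}(\mathrm{err}_S+\mathrm{err}_T)$. Then, for every $h\in\mathcal H$ and $\rho\ge1$,*
$$\mathrm{err}_T(h)\le8\rho\big(\mathrm{err}_S(h)+\lambda^*\big)+2^{r+6}\rho M^2\eta+4u_\rho+4H^2.$$

If $w_i\le\rho v_i$ for all $i$, a change in class proportions costs only the factor $\rho$. The target sample enters only through the fitted model, which need not be well specified or regularly parametrized. The inequality is deterministic, so it remains valid when the features and the model are learned from the same data.

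*Proof.* Let $0\le\phi\le1$. By the definitions of $u_\rho$ and $\mathsf R$, followed by (5),
$$q(\phi)\le\rho\,\mathsf R\mathcal D_S(\phi)+u_\rho\le\rho\big(\mathcal D_S(\phi)+3\eta\|\phi\|_r\big)+u_\rho.$$
The triangle inequality in $L^2$ gives $\mathcal D_T(\phi)\le2q(\phi)+2H^2$. For $h'\in\mathcal H$, take $\phi=(h-h')^2$, so that $\|\phi\|_r\le2^{r+2}M^2$. Combine these bounds with
$$\mathrm{err}_T(h)\le2\,\mathrm{err}_T(h')+2\mathcal D_T(\phi),\qquad \mathcal D_S(\phi)\le2\,\mathrm{err}_S(h)+2\,\mathrm{err}_S(h'),$$
and take the infimum over $h'$. ∎

### 2.5 Target sample complexity

We now show that ignoring the weights helps even when the two domains have the same class proportions. Fix $K\ge2$, $0<\alpha\le1/4$ and $\Delta>0$. Suppose that each domain is a mixture of at most $K$ Gaussians with covariance $I_d$, weights at least $\alpha$, and centers at least $\Delta$ apart. The source is known, and we observe $m$ independent target samples.

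Call the domains *aligned* if $\mathcal D_S=\mathcal D_T$. Call them *misaligned* if some source center is at distance at least $\Delta$ from every target center.

**Definition 2.** A statistic *resolves* alignment if, for some $t>0$, it is at most $t$ with probability at least $0.9$ for every aligned pair, and at least $2t$ with probability at least $0.9$ for every misaligned pair.

We use one threshold for all pairs because a transfer loss must compare different representations on the same scale. To fit the target, join sample points within distance $\Delta/2$ of each other. Let $\hat q$ be the unit-variance mixture whose centers and weights are the means and proportions of the connected clusters.

**Theorem 3.** *There is an absolute constant $C$ for which the following hold.*

*(a) With the Gaussian kernel $e^{-|x-y|^2/(2d)}$, the statistic $\mathrm{KSD}(\mathcal D_S,\hat q)$ resolves alignment if*
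$$\Delta\ge C\sqrt d\,\log(md),\qquad m\ge C\Big(\frac{\log K}{\alpha}+\frac{Kd^3}{\alpha^2\Delta^2}\Big).$$

*(b) Let $\mathrm D(P,Q)=\sup_{h\in\mathcal F}|P(h)-Q(h)|$ be any IPM, and let $\hat Q$ be any estimator computed from the target sample alone. If $\mathrm D(\mathcal D_S,\hat Q)$ resolves alignment, then $m\ge1/(64\alpha^2)$.*

*(c) If any statistic resolves alignment, then $m\ge0.8/\alpha$.*

When the separation condition holds and $\Delta^2\ge Kd^3/\alpha$, KSD is therefore optimal up to a factor $\log K$. Part (b) includes MMD with any fixed kernel and the 1-Wasserstein distance. It also allows $\hat Q=\hat q$, so parametric modeling alone does not account for this gap.

*Proof.* (a) The assumptions give $m\ge1/\alpha$, so there are at most $m$ components. By Gaussian and binomial tail bounds, with probability at least $0.96$ every noise vector has norm at most $\Delta/8$ and each component $i$ receives at least $mw_i/2$ points. The clusters are then correct, $\hat w_i\ge\alpha/2$, and $|\hat\mu_i-\mu_i|\le\Delta/8$. Given such cluster sizes, the $i$th sample mean has expected error at most $\sqrt{2d/(mw_i)}$. By Markov's inequality, with overall probability at least $0.9$ we also have
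$$\sum_iw_i|\hat\mu_i-\mu_i|=O\big(\sqrt{Kd/m}\big).$$
Work on this event. Write $\nabla\log\hat q(x)=M(x)-x$, where $M(x)$ is the posterior mean of the center. For $f$ in the RKHS, integration by parts gives
$$\mathbb E\,\mathcal A_{\hat q}f(\nu+Z)=\mathbb E\big[f(\nu+Z)\cdot(M(\nu+Z)-\nu)\big]. \tag{11}$$

*Aligned domains.* Fix $i$. For $j\ne i$, put $e_j=\hat\mu_j-\hat\mu_i$, so that $|e_j|\ge3\Delta/4$. The posterior probability of $j$ is at most the square root of its posterior odds against $i$. Its expectation at $\mu_i+Z$ is therefore at most
$$\sqrt{2/\alpha}\,\exp\big(\tfrac12e_j\cdot(\mu_i-\hat\mu_i)-|e_j|^2/8\big)\le\sqrt{2/\alpha}\,e^{-|e_j|^2/24}.$$
Multiplying by $|e_j|$ and summing gives $\mathbb E|M(\mu_i+Z)-\hat\mu_i|\le m^{-1/2}$. Fields in the unit ball satisfy $|f|\le1$, so (11) yields $\mathrm{KSD}=O(\sqrt{Kd/m})$.

*Misaligned domains.* Choose the source center farthest from the set of fitted centers, and translate it to the origin. Its distance from that set is $L\ge7\Delta/8$. Put $a=\sqrt{d/(d+1)}$. Let $\omega_j$ be the posterior probabilities at the origin, and define the convex function
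$$\Phi(z)=\log\sum_j\omega_je^{a\,z\cdot\hat\mu_j},\qquad \nabla\Phi(z)=aM(az).$$
Take $f(x)=e^{-|x|^2/(2d)}(x-v)$, where $v$ has length $a$ and points opposite to $\mathbb E\nabla\Phi(Z)$. Any direction will do if that vector is zero. The squared RKHS norm of $f$ is $d^2+a^2\le2d^2$. For $\nu=0$, expression (11) equals $a^d(J_1+J_2)$, where
$$J_1=\mathbb E[Z\cdot\nabla\Phi(Z)]=\mathbb E\operatorname{tr}\nabla^2\Phi(Z),\qquad J_2=|\mathbb E\nabla\Phi(Z)|.$$

Choose $j$ with $\omega_j\ge1/m$, and let $\xi=Z\cdot\hat\mu_j/|\hat\mu_j|$. Convexity, $\Phi(0)=0$ and integration by parts give
$$\mathbb E\Phi\le J_1,\qquad \mathbb E[\xi\Phi]\le J_2,\qquad \mathbb E[(\xi^2-1)\Phi]\le J_1.$$
Since $\Phi(Z)\ge a|\hat\mu_j|\xi-\log m$,
$$3(J_1+J_2)\ge\mathbb E[(1+\xi)^2\Phi]\ge2(aL-\log m)\ge L.$$
As $a^d\ge e^{-1/2}$, this source component contributes at least $\alpha L/5$ to $\mathcal D_S(\mathcal A_{\hat q}f)$.

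Any other source center $\nu$ has $|\nu|\ge\Delta$ and lies within $L$ of a fitted center. Jensen's inequality gives
$$e^{|M(x)-x|^2/2}\le\Big(\sum_j\hat w_je^{-|x-\hat\mu_j|^2/2}\Big)^{-1}.$$
Hence $\|M(\nu+Z)-\nu\|_{L^2}\le L+2\sqrt d+\sqrt{2\log(2/\alpha)}\le2L$. Also $|f(x)|=O(\sqrt d\,e^{-|x|^2/(4d)})$, so $\|f(\nu+Z)\|_{L^2}=O(\sqrt d\,e^{-\Delta^2/(8d)})$, which is at most $\alpha/20$. By (11), the other components together contribute at most $\alpha L/10$ in absolute value. Thus $\mathrm{KSD}\ge\alpha\Delta/(20d)$, and $t=\alpha\Delta/(40d)$ proves (a).

(b) Let $G_1,G_2,G_3$ be unit-variance Gaussians with $\Delta$-separated centers. Put $\beta=1/(8\sqrt m)$ and
$$Q_\pm=(\tfrac12\pm\beta)G_1+(\tfrac12\mp\beta)G_2.$$
Comparison with the two Bernoulli laws gives $\mathrm{KL}(Q_+\|Q_-)\le18\beta^2$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. Apply Definition 2 to the aligned pairs $(Q_+,Q_+)$ and $(Q_-,Q_-)$. Some outcome $\hat Q$ is then within $t$ of both $Q_+$ and $Q_-$, so
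$$\beta\,\mathrm D(G_1,G_2)\le t.$$
Now let $Q=\alpha G_1+(1-\alpha)G_3$ and $P=\alpha G_2+(1-\alpha)G_3$. For a sample from $Q$, both $\mathrm D(Q,\hat Q)\le t$ and $\mathrm D(P,\hat Q)\ge2t$ hold with probability at least $0.8$. Therefore $\alpha\,\mathrm D(G_1,G_2)\ge t$. The two inequalities force $\alpha\ge\beta$.

(c) The pairs $(P,P)$ and $(P,Q)$ have the same source. The laws of their target samples are within total variation distance $m\alpha$, and resolving alignment requires distance at least $0.8$. ∎

## 3 Examples

The following one-dimensional examples limit how far Theorem 1 can be improved. In the first three,
$$q=\tfrac12\mathcal N(-\Delta,1)+\tfrac12\mathcal N(\Delta,1),\qquad s(x)=-x+\Delta\tanh(\Delta x).$$

### 3.1 Reweighting is necessary

This is the known example of [2]. For $p=\mathcal N(\Delta,1)$, the inequality $1-\tanh y\le e^{-y}$ gives $|p(\mathcal A_qf)|\le\Delta e^{-\Delta^2/2}\sup|f|$. Thus $\mathrm S_r$ and the Gaussian-kernel KSD tend to zero as $\Delta\to\infty$, although $p$ misses half of $q$.

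Now take $\mathcal D_S=p$, $\mathcal D_T=q$, both labeling functions zero, and the hypothesis $h(x)=e^{-(x+\Delta)^2/2}$, which has unit norm in the RKHS of bandwidth one. The source error and KSD tend to zero, and the joint error is zero. The mean absolute target error tends to $2^{-3/2}$. Hence the additive constant in [1, Theorem 1] cannot consist only of the joint error and sampling terms. The argument there identifies KSD with the MMD of the Stein kernel, whose unit ball differs from the hypothesis class.

### 3.2 Trimming is necessary

Let $p=(1-\varepsilon)q+\varepsilon\delta_0$. Since $s(0)=0$, we have $\mathrm S_r(p,q)\le\varepsilon$. The even function $c\sqrt{1+x^2}$ has the same integral under every reweighting $q'$ of $q$. It shows that $\mathrm d_r(p,q')\ge c\varepsilon(\Delta-1)$. So (4) cannot hold uniformly with $\chi=1$.

### 3.3 A logarithm is necessary for $r\ge2$

Let $\Delta\to\infty$ along values with $\cos\Delta=0$, so that $q'(\cos)=0$ for every reweighting $q'$. Choose $b\in C_c^\infty(-1,1)$ with $\int b^{(r)}\tanh\ne0$. Put $a=c\,q(0)$, and define $u$ by
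$$q(x)u'(x)=a\Delta\,b^{(r)}(\Delta x),\qquad \int u\,q=0.$$
On $[-1/\Delta,1/\Delta]$ we have $q\ge q(0)/2$. For small $c$, it follows that $|u|\le1$, so $p=(1+u)q$ is a probability density. Integration by parts gives
$$p(\mathcal A_qf)=-a\int b^{(r)}(t)f(t/\Delta)\,dt$$
whenever $qf$ vanishes at infinity. Thus $\mathrm S_r(p,q)\le\varepsilon:=Ca\Delta^{-r}$, and $\log(1/\varepsilon)\sim\Delta^2/2$.

The field $f(x)=q(x)^{-1}\int_0^xq(y)\cos y\,dy$ satisfies $\mathcal A_qf=\cos$, and $qf$ vanishes at infinity. Moreover $\Delta f(t/\Delta)\to\tanh t$ uniformly on $[-1,1]$. Therefore, for every reweighting $q'$,
$$|p(\cos)-q'(\cos)|\ge ca/\Delta\ge c\,\varepsilon\,\big(\log(1/\varepsilon)\big)^{(r-1)/2}.$$
The dependence on $\varepsilon$ in Theorem 1 is thus optimal up to the power of the logarithm. The same calculation applies to the classical Stein discrepancy with $r=2$.

### 3.4 A lower bound on the variances is necessary

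Let $q=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,t^2)$, where $t=\kappa^{-1/2}\to0$. Its score is $-x+W'(x)$, with
$$W(x)=\log\big(1+t^{-1}e^{-(t^{-2}-1)x^2/2}\big).$$
We have $\int_0^\infty x|W'|=\int_0^\infty W=O(t\log^{3/2}(1/t))$. Let $p_0$ be the law of $|Z|$. Uniformly over $\|f\|_1\le1$,
$$p_0(\mathcal A_qf)=-Jf(0)+O\big(t\log^{3/2}(1/t)\big),\qquad J=\sqrt{2/\pi}+p_0(|W'|)=O(\log(1/t)).$$
Since $s(-t)\sim1/t$, there is $a=O(t\log(1/t))$ with $a\,s(-t)=(1-a)J$. For $p=(1-a)p_0+a\delta_{-t}$, the terms in $f(0)$ cancel, and
$$\mathrm S_r(p,q)=O\big(\kappa^{-1/2}\log^{3/2}\kappa\big).$$
Yet $p(\tanh)$ stays bounded away from zero, while every reweighting of $q$ is symmetric. The constant in (5) must therefore grow at least like $\sqrt\kappa$, up to logarithms. A collapsed component allows the discrepancy to miss the shape of another component.

## 4 Discussion and Conclusion

For well-conditioned Gaussian mixtures, a Stein discrepancy over smooth bounded fields enforces alignment up to the mixture weights, however far apart the components lie. This gives a guarantee for the three model families used in [1], when their exact scores are used. In the separated model of Theorem 3, insensitivity to the weights also reduces the required number of target samples from order $\alpha^{-2}$ to order $\alpha^{-1}$, given enough separation. The results suggest two precautions in practice: keep fitted variances bounded below, and check that every fitted component receives source mass.

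There are several limitations. The exponent $4r+1$ is not optimized, and we do not know whether any dependence on $k$ is necessary. Corollary 1 covers Matérn kernels, but not the Gaussian kernel, whose KSD can fail to control convergence even for a single Gaussian target when $d\ge3$ [10]. Theorem 3 does use the Gaussian kernel, but it assumes that the source is a known, separated mixture. Its quadratic lower bound concerns an IPM used as a loss in the sense of Definition 2, and does not cover tests calibrated separately for each source. We have not tested whether this mechanism accounts for the benchmark results in [1].

## References

[1] A. von Seeger, D. Zou, G. Lerman. Stein discrepancy for unsupervised domain adaptation. arXiv:2502.03587, 2025.

[2] L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

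[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[4] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. *ICML*, 2019.

[5] Y. Wu, E. Winston, D. Kaushik, Z. Lipton. Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*, 2019.

[6] R. Tachet des Combes, H. Zhao, Y.-X. Wang, G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS*, 2020.

[7] J. Gorham, L. Mackey. Measuring sample quality with Stein's method. *NeurIPS*, 2015.

[8] Q. Liu, J. Lee, M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

[9] K. Chwialkowski, H. Strathmann, A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

[10] J. Gorham, L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

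[11] Q. Liu, L. Mackey, C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.

[12] J. Gorham, A. B. Duncan, S. J. Vollmer, L. Mackey. Measuring sample quality with diffusions. *Annals of Applied Probability*, 2019.

[13] C. Bénard, B. Staber, S. Da Veiga. Kernel Stein discrepancy thinning: a theoretical perspective of pathologies and a practical fix with regularization. arXiv:2301.13528, 2023.

[14] J. Cribeiro-Ramallo, F. Kalinke, Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

[15] D. Gogolashvili. Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367, 2026.

[16] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

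[17] X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *NeurIPS*, 2023.

[18] J. Niles-Weed. Reweighted information inequalities. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[19] A. D. Barbour. Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 1990.

[20] F. Götze. On the rate of convergence in the multivariate CLT. *Annals of Probability*, 1991.

[21] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 1965.

[22] A. Durmus, É. Moulines, M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM Journal on Imaging Sciences*, 2018.
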